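# Verifying Graphs without Randomness using Edge Counting Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reyzin and Srivastava showed that a constant number of random edge counting queries can check, with small probability of error, that a hidden graph equals a given one. We study the cost of being certain. Few queries suffice when the given graph is the sign pattern of a combination of few rectangles, and our main theorem is an approximate converse. Suppose $k$ edge counts single out a graph among the simple graphs on $n$ vertices. Then, across any bisection and after discarding one percent of the vertices, its neighborhoods agree in sign with vectors from one subspace of dimension $O(k\log n)$, up to relative $\ell_1$ error $O(k^3\log^5 n/n^2)$. As a consequence, every $d$-regular graph with $d\le n/2$ and second singular value $\lambda$ needs $\Omega(d/(\lambda\log n))$ queries. In particular, Paley graphs need $\Omega(\sqrt n/\log n)$. We also give explicit graphs that need $\Omega(n^{1/2+1/1200})$ queries, and explicit sparse graphs for which checking one vertex at a time is nearly optimal. Finally, we show that trees can be verified with $\Theta(\log n)$ edge detection queries, answering a question of Reyzin and Srivastava.

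## 1 Introduction

Suppose a laboratory has published a map of the interactions among $n$ proteins, and a second laboratory wants to confirm it. An experiment pools some of the proteins and reports how many interacting pairs the pool contains. If the second laboratory accepts a small chance of error, a handful of random pools will do [18]. Now suppose it wants a proof, that is, a list of experiments whose outcomes no other map could explain. The list may be tailored to the published map. How long must it be?

We use two of the queries considered in [18], on a hidden simple graph with vertex set $V$:

- **Edge counting query (EC):** given $S\subseteq V$, report how many edges have both ends in $S$.
- **Edge detection query (ED):** given $S\subseteq V$, report whether that number is positive.

Sets $S_1,\dots,S_k$ **verify** a graph $G$ if no other simple graph on $V$ gives the same answers to these **EC** queries. Let $\mathrm{ver}(G)$ be the least such $k$. This is exactly the deterministic query complexity of verification, because the queries an adaptive verifier asks when the hidden graph is $G$ must verify $G$. For the same reason, it is a lower bound for zero-error randomized verifiers.

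A counting argument shows that most graphs are hard to verify, but it says nothing about any particular graph. To prove a lower bound for a given $G$, we must find a nonempty set of pairs whose flipping preserves $k$ arbitrary counts exactly. This means solving linear equations in $0/1$ variables, and linear programming duality does not decide when that is possible. Even the equation $2z_1=3z_2$ has nonzero solutions in $[0,1]^2$ and none in $\{0,1\}^2$. A verifier might exploit such arithmetic obstructions, especially for a graph that is itself defined by arithmetic.

Our main result, Theorem 5, limits what they can achieve. To any $k$ queries it attaches a real subspace of dimension $O(k\log n)$. Either this subspace nearly represents the signs of most neighborhoods of $G$, or some simple graph far from $G$ gives exactly the same answers. Geometric arguments then give polynomial lower bounds for explicit graphs. We know of no earlier polynomial lower bound on $\mathrm{ver}(G)$ for an explicit family.

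After reviewing earlier work, we give the upper bounds and counting bounds in Section 3, the main theorem in Section 4, and its applications in Section 5.

## 2 Previous Work

Reyzin and Srivastava [18] introduce verification with **EC** queries. They achieve error $\epsilon$ with $O(\log(1/\epsilon))$ queries by a variant of Freivalds' fingerprinting, and they ask whether trees can be verified with fewer than linearly many **ED** queries. For learning with **EC** queries, Grebinski and Kucherov [10] and Choi and Kim [6] obtain optimal bounds.

Kannan, Mathieu and Zhou [12] study verification with distance queries, and Liu and Mukherjee [16] study it with neighborhood detection queries. Auza and Lee [3] consider certificates for connectivity and minimum cut under linear queries. Their hidden graphs carry real weights, so integrality does not arise. Zhang [22] proves a zero-error lower bound for connectivity through communication complexity. Dividing the vertex pairs between two players does not help with our problem, since each player can compare their share with $G$ alone.

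Chow [7] shows that a threshold function is determined by its linear statistics, and our Proposition 1 is his argument. Fishburn, Lagarias, Reeds and Shepp [8] show that the exact converse fails for discrete sets determined by their projections in three dimensions.

The least rank of a real matrix with a given sign pattern is its sign-rank. Forster [9] bounds it from below using the spectral norm, and Alon, Moran and Yehudayoff [2] derive the bound $d/\lambda$ for regular matrices. Theorem 8 is the counterpart of these bounds for verification. It does not follow from them, because large sign-rank yields only a fractional graph with the same counts. Our flat subspaces play the role of Forster's isotropic position.

The proof of Theorem 5 borrows several ideas. Kuperberg, Lovett and Peled [13] produce exact $0/1$ solutions by Fourier inversion, under symmetry and divisibility hypotheses that arbitrary queries need not satisfy. The study of characters with small phases through lazy random walks comes from Littlewood–Offord theory [11, 20]. We also use Talagrand's argument for sampling subspaces of $\ell_1$ [19] and the rounding theorem of Bansal, Dadush, Garg and Lovett [4].

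The graph in Theorem 10 is an extractor of Bourgain [5]. We estimate its character sums by his method (see also Lewko [15]), using a theorem of Mansfield and Mudgal [17].

## 3 Linear Certificates and Counting

Throughout, $G$ has $n\ge3$ vertices and adjacency matrix $A$, and $J$ is the all-ones matrix. We put $M=2A-J$, so that $M_{xy}=1$ on edges and $M_{xy}=-1$ on non-edges. A *rectangle* is a matrix $1_S1_T^{\top}$ with $S,T\subseteq V$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ and the product $\circ$ are entrywise, and $\|\cdot\|_{\rm op}$ is the spectral norm.

**Proposition 1** *If $P$ is a real linear combination of $r$ rectangles and $M_{xy}P_{xy}>0$ for all $x\ne y$, then $\mathrm{ver}(G)\le4r$.*

*Proof.* Let $A^*$ be the hidden adjacency matrix. Since
$$1_S^{\top}A^*1_T=\mathbf{EC}(S\cup T)+\mathbf{EC}(S\cap T)-\mathbf{EC}(S\setminus T)-\mathbf{EC}(T\setminus S),$$
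we can compute $\langle P,A-A^*\rangle$ with $4r$ queries. This number is the sum of $|P_{xy}|$ over the positions where $A$ and $A^*$ differ. □

**Proposition 2** *Every graph has $\mathrm{ver}(G)=O(n)$. At most $2^{k(n+2\lg n)}$ graphs have $\mathrm{ver}(G)\le k$, so almost all graphs have $\mathrm{ver}(G)=\Omega(n)$.*

*Proof.* The matrix $2A-J$ is a combination of $n+1$ rectangles. For the second claim, a verified graph is determined by its queries and their answers. □

**Proposition 3** *Every $d$-degenerate graph, $d\ge1$, has $\mathrm{ver}(G)=O(d\log n)$. For $d\le n/4$, some have $\mathrm{ver}(G)=\Omega(d\log(n/d))$.*

*Proof.* Orient the edges so that every out-neighborhood $N^+(x)$ has size at most $d$. Put each vertex in $T$ independently with probability $\alpha=1/(d+1)$. If $N^+(x)\cap T=\varnothing$, put $x$ in $S$ with probability $(1-\alpha)^{d-|N^+(x)|}$. For $x\neq y$, the probability that $(x,y)\in S\times T$ is $0$ if $y\in N^+(x)$. Otherwise it is $\sigma=\alpha(1-\alpha)^d=\Omega(1/d)$.

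Let $R$ be the sum of $t=O(d\log n)$ independent such rectangles. By the Chernoff bound, we can arrange that $R+R^{\top}$ is below $1.1\sigma t$ on edges and above $1.8\sigma t$ on non-edges. Now apply Proposition 1 to $1.5\sigma tJ-R-R^{\top}$.

For the lower bound, let each vertex in one half of $V$ choose $d$ neighbors in the other half. This gives $2^{\Omega(nd\log(n/d))}$ graphs, and Proposition 2 applies. □

A random covering in the style of Alon [1] settles the question about trees. As in [18], the verifier knows here that the hidden graph is a tree.

**Proposition 4** *Deterministically verifying a tree takes $\Theta(\log n)$ **ED** queries in the worst case.*

*Proof.* Root the given tree and choose $T\subseteq V$ uniformly. The vertices of $T$ that have no parent in $T$ form an independent set. It contains any given non-adjacent pair with probability at least $1/16$, so $O(\log n)$ independent sets cover all non-edges. If none of them contains a hidden edge, the hidden tree is a subgraph of the given tree and hence equals it.

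Conversely, $k$ queries and their answers take $k(n+1)$ bits to describe, and there are $n^{n-2}$ trees. □

## 4 The Structure of Verifiable Graphs

We need two definitions. A subspace $W\subseteq\mathbb R^{Y}$ is **$\ell$-flat** if $\|u\|_\infty^2\le\ell\|u\|_2^2$ for all $u\in W$. Equivalently, the orthogonal projection $\Pi$ onto $W$ has all diagonal entries at most $\ell$. In that case
$$\dim W\le\ell|Y|,\qquad \|u\|_2\le\sqrt\ell\,\|u\|_1\quad(u\in W).\tag{1}$$

For $Y\subseteq V$, the subspace $W$ **$\delta$-represents** a vertex $x\notin Y$ if some nonzero $u\in W$ satisfies
$$\sum_{y:\,M_{xy}u_y<0}|u_y|\le\delta\|u\|_1 .$$
We call the left side the *wrong mass* of $u$. For such a $u$ and every $T\subseteq Y$,
$$\sum_{y\in T}M_{xy}u_y\ge\sum_{y\in T}|u_y|-2\delta\|u\|_1.\tag{2}$$

**Theorem 5** *There is an absolute constant $C$ with the following property. Let $S_1,\dots,S_k\subseteq V$ with $k\ge1$, let $Y\subset V$ be nonempty, and let $0<\epsilon\le1/2$. Then there are a set $Y'\subseteq Y$ with $|Y'|\ge(1-\epsilon)|Y|$ and an $\ell$-flat subspace $W\subseteq\mathbb R^{Y'}$, where*
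$$\ell=\frac{128\,k\ln n}{\epsilon|Y|},$$
*such that the following holds for every graph $G$ and every $0<\delta\le1$. Let $m$ be the number of vertices outside $Y$ that $W$ does not $\delta$-represent. If*
$$m\ge\frac{Ck^3\ln^5n}{\epsilon\delta|Y|},$$
*then some simple graph has the same edge counts as $G$ on $S_1,\dots,S_k$ and differs from $G$ in at least $\delta m|Y|/256$ pairs.*

The proof uses Lemma 6, which we prove afterwards, and the following consequence of the Gram–Schmidt walk [4]. Given vectors $v_e$ with $\|v_e\|_2^2\le\kappa$ and numbers $w_e\in[0,1]$, there are random $z_e\in\{0,1\}$ such that
$$\mathbb E\Big\langle\sum_e(z_e-w_e)v_e,\ \theta\Big\rangle^2\le10\kappa\|\theta\|_2^2\quad\text{for every }\theta.\tag{3}$$

Given elements $g_y$ of a finite abelian group, the *phase vector* of a character $\chi$ is the vector $\phi$ with $\chi(g_y)=e^{i\phi_y}$ and $\phi_y\in(-\pi,\pi]$.

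*Proof.* Let $\Gamma=(\mathbb Z/n^2\mathbb Z)^k$, which has order $e^s$ for $s=2k\ln n$. For each vertex $v$, let $g_v\in\Gamma$ be the $0/1$ vector recording which queries contain $v$. Apply Lemma 6 to $(g_y)_{y\in Y}$ to obtain $Y'$ and $W$. These do not depend on $G$ or $\delta$.

Now apply Lemma 6, with $1/2$ in place of $\epsilon$, to the $m$ unrepresented vertices. This gives a set $X'$ of at least $m/2$ of them and an $\ell_0$-flat subspace $W_0\subseteq\mathbb R^{X'}$, where $\ell_0=128s/m$. We will flip only pairs in $X'\times Y'$, and all matrices below are restricted to these $N\ge m|Y|/4$ pairs.

Let $\mathcal W=W_0\otimes W$ be the space of matrices with columns in $W_0$ and rows in $W$. Its projection $\Pi_{\mathcal W}$ is the tensor product of the two projections, so $\mathcal W$ is $\kappa$-flat for $\kappa=\ell\ell_0$. Put $\beta=\delta/8$. The hypothesis on $m$ says that
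$$\beta\ge C'\kappa s\ln^2n,\tag{4}$$
where $C'=C/2^{19}$. We take $C'\ge200$ sufficiently large.

*Step 1: light characters are linear.* For $\omega\in\Gamma$, define a matrix $\theta^\omega$ with entries in $(-\pi,\pi]$ by
$$\theta^\omega_{xy}\equiv\frac{2\pi}{n^2}\sum_{j=1}^k\omega_j\,g_x(j)\,g_y(j)\pmod{2\pi}.$$
Each row is a phase vector on $Y'$, and each column is a phase vector on $X'$. Call $\omega$ *light* if $\|\theta^\omega\|_2^2\le20s/\beta$, and *heavy* otherwise. For light $\omega$, inequality (4) gives
$$\kappa\|\theta^\omega\|_2^2\le\frac1{10\ln^2n}.\tag{5}$$
Applying Lemma 6(a) to every column shows that each row has squared norm at most $\ell_0\|\theta^\omega\|_2^2\le1/(\ell\ln^2n)$. By Lemma 6(b), each row lies in $W$. Symmetrically, each column lies in $W_0$. Hence $\theta^\omega\in\mathcal W$ for every light $\omega$.

*Step 2: reserving some pairs.* For $F\subseteq X'\times Y'$, put
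$$f(\omega)=\prod_{e\in F}\cos(\theta^\omega_e/2)\ge0 .$$
We claim that some $F$ has the following three properties:

- (i) $\sum_{\omega\text{ heavy}}f(\omega)\le1/4$.
- (ii) $\sum_{e\in F}|P_e|\le4\beta\|P\|_1$ for all $P\in\mathcal W$.
- (iii) $|F|\ge\beta N/2\ge100s$.

Include each pair in $F$ independently with probability $\beta$, and let $\xi$ be the indicator of $F$.

On $[-\pi,\pi]$ we have $1-\cos(t/2)\ge t^2/10$. So every heavy $\omega$ has
$$\mathbb Ef(\omega)\le\exp(-\beta\|\theta^\omega\|_2^2/10)\le e^{-2s}.$$
By Markov's inequality, (i) fails with probability at most $4e^{-s}\le4/9$.

For (ii), let $P$ range over the matrices in $\mathcal W$ with $\|P\|_1\le1$, and let $\sigma$ be a matrix of independent uniform signs. Symmetrization and the contraction principle [14] give
$$\mathbb E\sup_P\sum_e\xi_e|P_e|\le\beta+2\,\mathbb E\sup_P\sum_e\sigma_e\xi_eP_e\le\beta+2\,\mathbb E\|\Pi_{\mathcal W}(\sigma\circ\xi)\|_\infty .$$
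By flatness, each entry of $\Pi_{\mathcal W}(\sigma\circ\xi)$ is a sum of independent centered terms bounded by $\kappa$, with total variance at most $\beta\kappa$. Bernstein's inequality and a union bound show that the last expectation is $O(\sqrt{\beta\kappa\ln n}+\kappa\ln n)$. By (4), this is at most $\beta/2$. So (ii) fails with probability at most $1/2$.

Finally, $\kappa N\ge1$, so (4) gives $\beta N\ge200s$. By the Chernoff bound, (iii) fails with probability at most $e^{-25}$. The three failure probabilities sum to less than $1$, and we fix a good $F$.

*Step 3: a fractional solution.* We claim that some $w\in[0,1]^{X'\times Y'}$ equals $1/2$ on $F$ and satisfies $M\circ w\perp\mathcal W$.

Suppose not. Consider all $w\in[0,1]^{X'\times Y'}$ that equal $1/2$ on $F$. Their images $\Pi_{\mathcal W}(M\circ w)$ form a compact convex set that misses $0$. So some $P\in\mathcal W$ has $\langle M\circ w,P\rangle>0$ for all of them.

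Outside $F$, choose $w_e=1$ where $M_eP_e<0$ and $w_e=0$ elsewhere. This shows that the wrong mass of $P$ outside $F$ is less than $\frac12\sum_{e\in F}|P_e|$. By (ii), the total wrong mass of $P$ is at most
$$2\sum_{e\in F}|P_e|\le\delta\|P\|_1.$$
Hence some nonzero row of $P$ has wrong mass at most $\delta$ times its $\ell_1$ norm. That row lies in $W$, so $W$ $\delta$-represents a vertex of $X'$. This contradicts the choice of $X'$.

*Step 4: an exact solution.* Apply (3) to the pairs $e\notin F$, with $v_e=M_e\Pi_{\mathcal W}1_e$, and set $z_e=1/2$ on $F$. For light $\omega$, Steps 1 and 3 give
$$\langle M\circ z,\theta^\omega\rangle=\Big\langle\sum_{e\notin F}(z_e-w_e)v_e,\ \theta^\omega\Big\rangle .$$
Using $\cos t\ge1-t^2/2$ together with (3) and (5), we get
$$\mathbb E\cos\langle M\circ z,\theta^\omega\rangle\ge1-5\kappa\|\theta^\omega\|_2^2\ge1/2.\tag{6}$$

Let $D$ consist of the pairs $e\notin F$ with $z_e=1$, together with an independent uniformly random subset of $F$. Flipping the pairs in $D$ lowers the $j$th count by
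$$Z_j=\sum_{(x,y)\in D}M_{xy}\,g_x(j)\,g_y(j).$$
Since $(1+e^{it})/2=e^{it/2}\cos(t/2)$, we have
$$\mathbb E\big[e^{2\pi i\langle\omega,Z\rangle/n^2}\,\big|\,z\big]=f(\omega)\,e^{i\langle M\circ z,\theta^\omega\rangle}.$$
Also $|Z_j|<n^2$, so $Z$ vanishes in $\Gamma$ only if $Z=0$. Fourier inversion, (6) and (i) now give
$$\mathbb P[Z=0]=e^{-s}\sum_{\omega}f(\omega)\,\mathbb E\cos\langle M\circ z,\theta^\omega\rangle\ \ge\ e^{-s}\Big(\frac12\sum_{\omega\text{ light}}f(\omega)-\frac14\Big)\ \ge\ \frac{e^{-s}}4 ,$$
because $\omega=0$ is light and $f(0)=1$.

On the other hand, Hoeffding's inequality and (iii) give
$$\mathbb P\big[|D\cap F|<|F|/4\big]\le e^{-|F|/8}<e^{-s}/4.$$
So some outcome has both $Z=0$ and $|D|\ge|F|/4\ge\delta m|Y|/256$. Flipping this $D$ gives the required graph. □

**Lemma 6** *Let $(g_y)_{y\in Y}$ be elements of an abelian group of order at most $e^s$, where $s>0$ and $1\le|Y|\le n$. Let $0<\epsilon\le1/2$ and $\ell=64s/(\epsilon|Y|)$. Then there are $Y'\subseteq Y$ with $|Y'|\ge(1-\epsilon)|Y|$ and an $\ell$-flat subspace $W\subseteq\mathbb R^{Y'}$ such that every phase vector $\phi$ on $Y'$ satisfies:*

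- *(a) $\|\phi\|_\infty^2\le\ell\|\phi\|_2^2$.*
- *(b) If $\|\phi\|_2^2\le1/(\ell\ln^2n)$, then $\phi\in W$.*

*Proof.* If $\ell\ge1$, take $Y'=Y$ and $W=\mathbb R^Y$. Otherwise let $\mu=\ell/32$. Let the variables $\rho_y$ be independent, equal to each of $\pm1$ with probability $\mu/2$ and to $0$ otherwise. For $U\subseteq Y$, put
$$R_U(g)=\mathbb P\Big[\sum_{y\in U}\rho_yg_y=g\Big]=\mathbb E_\chi\,\overline{\chi(g)}\prod_{y\in U}(1-\mu+\mu\cos\phi_y),$$
where $\chi$ is a uniformly random character and $\phi$ is its phase vector. All factors in the product are positive, so the trivial character alone gives $R_U(0)\ge e^{-s}$.

Start with $U=Y$. As long as some $y\in U$ has $R_{U-y}(g_y)<\frac12R_{U-y}(0)$, delete it. At such a step,
$$R_U(0)=(1-\mu)R_{U-y}(0)+\mu R_{U-y}(g_y)\le e^{-\mu/2}R_{U-y}(0).$$
So there are at most $2s/\mu=\epsilon|Y|$ deletions. Let $Y'$ be the set that remains.

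For $y\in Y'$, let $\rho^y$ be the vector $(\rho_z)_{z\in Y'-y}$ conditioned on $\sum_z\rho_zg_z=g_y$, with a zero in position $y$. We first show that
$$\mathbb E\,e^{\langle t,\rho^y\rangle}\le2e^{4\mu\|t\|_2^2}\qquad\text{whenever }\|t\|_\infty\le2.\tag{7}$$
By Fourier inversion, the left side equals
$$\frac1{R_{Y'-y}(g_y)}\ \mathbb E_\chi\,\overline{\chi(g_y)}\prod_{z\in Y'-y}\big(1-\mu+\mu\cosh(t_z+i\phi_z)\big).$$
Put $a_z=1-\mu+\mu\cos\phi_z\ge1/2$. We have $\cosh t_z-1\le t_z^2$ and $|\sinh t_z|\le2|t_z|$. So the squared modulus of the factor indexed by $z$ is at most
$$(a_z+\mu t_z^2)^2+4\mu^2t_z^2\le a_z^2\big((1+2\mu t_z^2)^2+16\mu^2t_z^2\big)\le a_z^2e^{8\mu t_z^2}.$$
Since $\mathbb E_\chi\prod_za_z=R_{Y'-y}(0)\le2R_{Y'-y}(g_y)$, inequality (7) follows.

We will use the following consequence twice.

($*$) Let $v\in\mathbb R^{Y'}$ be nonzero, and choose $y$ with $|v_y|=\|v\|_\infty$. If $|\langle v,\rho^y\rangle|\ge|v_y|$ with probability at least $0.9$, then $\|v\|_\infty^2\le\ell\|v\|_2^2$.

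To see this, average (7) over $t=\pm2v/\|v\|_\infty$. We obtain
$$0.9\cosh2\le2\exp\big(16\mu\|v\|_2^2/\|v\|_\infty^2\big),$$
and ($*$) follows because $0.45\cosh2>e^{1/2}$.

For a phase vector $\phi$, we always have $\langle\phi,\rho^y\rangle\equiv\phi_y\pmod{2\pi}$. As $|\phi_y|\le\pi$, this implies $|\langle\phi,\rho^y\rangle|\ge|\phi_y|$. So ($*$) gives (a).

Let $W$ be the span of the phase vectors with $\|\phi\|_2^2\le1/(\ell\ln^2n)$. Then (b) holds, and it remains to show that $W$ is flat. Choose a basis of $W$ among these phase vectors. By (a), each basis vector has $\|\phi\|_\infty\le1/\ln n$. Applying (7) with $t=\pm2(\ln n)\phi$ gives
$$\mathbb P\big[|\langle\phi,\rho^y\rangle|\ge\pi\big]\le4e^{1/2}n^{-2\pi}\le7n^{-6}.$$
When $|\langle\phi,\rho^y\rangle|<\pi$, the congruence above is an equality of real numbers. For each fixed $y$, this happens for the whole basis with probability at least $1-7n^{-5}>0.9$. In that event, linearity gives $\langle u,\rho^y\rangle=u_y$ for every $u\in W$. By ($*$), $W$ is $\ell$-flat. □

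This completes the proof of Theorem 5. For queries that verify $G$, we may take $\epsilon=1/100$ and obtain the following.

**Corollary 7** *Let $\mathrm{ver}(G)=k$, and let $X,Y$ be any bisection of $V$. There is a matrix of rank $O(k\log n)$, indexed by at least 99% of $X$ and 99% of $Y$, in which every row has $\ell_1$ norm $1$ and wrong mass $O(k^3\log^5n/n^2)$.*

## 5 Lower Bounds for Explicit Graphs

In this section we apply Theorem 5 with $\epsilon=1/2$. We write $\Pi$ for the projection onto $W$, and $M_x$ for row $x$ of $M$ restricted to $Y'$. Our first bound holds for every expander, and it rules out even approximate verification.

**Theorem 8** *There is a constant $c>0$ such that the following holds. Let $G$ be $d$-regular with $1\le d\le n/2$, and let $\lambda=\|A-\frac dnJ\|_{\rm op}$. If $1\le k\le cd/(\lambda\ln n)$, then for any $k$ **EC** queries, some simple graph gives the same answers as $G$ and differs from it in $\Omega(dn)$ pairs. In particular, $\mathrm{ver}(G)=\Omega(d/(\lambda\log n))$.*

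*Proof.* Take $|Y|=\lfloor n/2\rfloor$ and $\delta=d/(4n)$, so that $\ell=O(k\ln n/n)$. For $x\notin Y$, let $b_x$ be row $x$ of $A-\frac dnJ$ restricted to $Y'$. Its entries have the signs of $M_x$ and absolute values in $[d/n,1]$. If $u\in W$ $\delta$-represents $x$, then
$$\frac d{2n}\|u\|_1\le\Big(\frac dn(1-\delta)-\delta\Big)\|u\|_1\le\langle b_x,u\rangle\le\|\Pi b_x\|_2\sqrt\ell\,\|u\|_1,$$
where the last step uses (1). On the other hand,
$$\sum_{x\notin Y}\|\Pi b_x\|_2^2\le\lambda^2\dim W\le\lambda^2\ell n.$$
So at most $4n(\lambda\ell n/d)^2=O(c^2n)$ vertices are represented. For small $c$, this gives $m\ge n/4$.

From $nd=\operatorname{tr}A^2\le d^2+n\lambda^2$ we get $\lambda^2\ge d/2$, and hence $k\le c\sqrt{2d}/\ln n$. The threshold in Theorem 5 is therefore $O(c^3\sqrt d\ln^2n)$, which is at most $n/4$ for small $c$. The theorem supplies the required graph. □

A Paley graph has $d=(n-1)/2$ and $\lambda=O(\sqrt n)$, so it needs $\Omega(\sqrt n/\log n)$ queries. A non-bipartite Ramanujan graph of degree $d\le n/2$ needs between $\Omega(\sqrt d/\log n)$ and $O(d\log n)$.

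These bounds also limit partial derandomization of [18]. A verifier with error below $1/2$ that uses $b$ random bits and $k$ queries must have $2^bk\ge\mathrm{ver}(G)$, since the queries from all its runs on $G$ together verify $G$.

Next we give explicit graphs on which the obvious verifier is nearly optimal. Fix an even $t\ge4$ and let $d$ be a power of two. Let $H_{d,t}$ be the bipartite graph between $Y=\mathbb F_d$ and the set $X$ of polynomials over $\mathbb F_d$ of degree less than $t$. We join $x$ to $y$ when $x(y)$ has trace $0$ over $\mathbb F_2$.

**Theorem 9** *For fixed $t$, $\mathrm{ver}(H_{d,t})$ is $O(d)$ and $\Omega(d^{1-2/t}/\log d)$.*

*Proof.* The matrix $2A-J$ is a combination of $2d+1$ rectangles, which gives the upper bound.

Suppose $k\le d$ queries verify the graph, and take $\delta=1/4$. By Theorem 5, only $O(d^2\log^5d)$ of the $d^t$ vertices of $X$ are unrepresented. For a represented $x$, inequality (2) gives $\frac12\|u\|_1\le\langle\Pi M_x,u\rangle$, so $\|\Pi M_x\|_\infty\ge1/2$.

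For uniform $x\in X$, the entries of $M_x$ are $t$-wise independent uniform signs. By Khintchine's inequality, each entry of $\Pi M_x$ has $t$th moment at most $(t\ell)^{t/2}$. Hence $2^{-t-1}\le d(t\ell)^{t/2}$ for large $d$. Since $\ell=O(k\log d/d)$, the lower bound follows. □

### 5.1 Beyond the Spectral Bound

Theorem 8 can never give more than $\sqrt n$, because $\lambda^2\ge d/2$. Theorem 5, however, remains informative until $k$ is nearly $n^{2/3}$, and we now use this extra range.

For an odd prime $p$, let $G_p$ be the bipartite graph on two copies $X,Y$ of $\mathbb F_p^*$. We join $x$ to $y$ when the least nonnegative residue of $xy+x^2y^2$ is below $p/2$. In this subsection $M$ denotes the $X\times Y$ block of the sign matrix. The symbols $\lesssim$, $\gtrsim$ and $\approx$ hide factors $(\log p)^{O(1)}$.

**Theorem 10** $\mathrm{ver}(G_p)=\Omega(n^{1/2+1/1200})$.

*Proof.* Let $p$ be large and $K=p^{1/1200}$. Suppose that $k=\lfloor K\sqrt p\rfloor$ queries verify $G_p$, and take $\delta=p^{-1/4}$. By Theorem 5, all but $o(p)$ vertices $x\in X$ are $\delta$-represented, say by $u_x\in W$. We will find a small rectangle on which $M$ is more biased than Lemma 11 below allows. Put
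$$Q=1/\ell\approx\sqrt p/K,\qquad L=4\|M\|_{\rm op}\approx\sqrt p,\qquad\gamma=Q/(8L)\approx1/K,$$
where the estimate for $L$ uses Lemma 11.

Scale $u_x$ so that $\|u_x\|_2^2=Q$. Then
$$u_x(y)=\big\langle u_x/\sqrt Q,\ \sqrt Q\,\Pi1_y\big\rangle\tag{8}$$
is an inner product of two vectors of norm at most $1$. In particular, $|u_x(y)|\le1$.

By (2), $\|u_x\|_1\le2\sqrt Q\,\|\Pi M_x\|_2$. By (1), the average of $\|\Pi M_x\|_2^2$ over $X$ is at most $\|M\|_{\rm op}^2/Q$. So Markov's inequality gives a set $X_1$ of at least $p/2$ represented vertices with $\|u_x\|_1\le L$.

We next discard the columns of large weight. Let $Y_1$ consist of the $y\in Y'$ with $\sum_{x\in X_1}|u_x(y)|>L/\gamma^2$. Then $|Y_1|\le\gamma^2|X_1|$. By (2) and (8),
$$\sum_{x\in X_1,\,y\in Y_1}|u_x(y)|\le\|M\|_{\rm op}\sqrt{|X_1||Y_1|}+2\delta L|X_1|\le\gamma L|X_1|=Q|X_1|/8 .$$
Let $T_x=\{y\in Y'\setminus Y_1:|u_x(y)|\ge\gamma\}$, so that $|T_x|\le L/\gamma$. Entries of absolute value below $\gamma$ contribute at most $\gamma L=Q/8$ to $\|u_x\|_2^2$. Therefore the $X_1\times X_1$ matrix
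$$H_{xz}=\sum_{y\in T_z}u_x(y)u_z(y)$$
has trace at least $Q|X_1|/2$. Its rank is at most $\dim W\le p/Q$. Since $(\operatorname{tr}H)^2\le\operatorname{rank}(H)\|H\|_2^2$, some $z$ satisfies $\sum_xH_{xz}^2\ge Q^3/8$.

Put $T=T_z$, and let $t_x=\sum_{y\in T}|u_x(y)|\ge|H_{xz}|$ for $x\in X_1$. Then
$$\sum_xt_x^2\ge Q^3/8,\qquad\sum_xt_x\le L^2/\gamma^3,\qquad t_x\le L .$$
Let $\tau=Q^3\gamma^3/(16L^2)\approx K^{-6}\sqrt p$ and $S=\{x\in X_1:t_x\ge\tau\}$. The vertices outside $S$ contribute at most $Q^3/16$ to $\sum_x t_x^2$. Hence
$$\sum_{x\in S}t_x\ge\max\Big\{\tau|S|,\ \frac{Q^3}{16L}\Big\}\gtrsim K^{-6}\sqrt p\,(|S|+\sqrt p).$$
On the other hand, $|T|\lesssim K\sqrt p$. So (2), (8) and Lemma 11 give
$$\sum_{x\in S}t_x\le\sum_{x\in S,\,y\in T}M_{xy}u_x(y)+2\delta L|S|\lesssim\big(Kp^{-1/162}+\delta\big)\sqrt p\,(|S|+\sqrt p).$$
Thus $K^{-6}\lesssim Kp^{-1/162}+p^{-1/4}$. This is false for large $p$, because $7/1200<1/162$. □

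**Lemma 11** *We have $\|M\|_{\rm op}\approx\sqrt p$. Moreover, for all $S\subseteq X$, $T\subseteq Y$ and vectors $a_x,b_y$ of Euclidean norm at most $1$,*
$$\Big|\sum_{x\in S,\,y\in T}M_{xy}\langle a_x,b_y\rangle\Big|\lesssim p^{-1/162}(|S|+\sqrt p)(|T|+\sqrt p).$$

*Proof.* Write $e_p(t)=e^{2\pi it/p}$, and let $E_j$ be the matrix with entries $e_p(j(xy+x^2y^2))$. The Fourier expansion of an interval gives $M=\sum_{j\in\mathbb F_p}c_jE_j$, with $c_0=1/p$ and $\sum_j|c_j|=O(\log p)$. The term $j=0$ is negligible in both claims, so fix $j\ne0$.

The entries of $E_j$ depend only on the product $xy$. Its singular values are therefore the numbers $|\sum_{z\ne0}\psi(z)e_p(j(z+z^2))|$, where $\psi$ ranges over the multiplicative characters. By Weil's bound [21], these are at most $2\sqrt p$. The first claim follows, since each row of $M$ has norm $\sqrt{p-1}$.

For the second claim, Grothendieck's inequality lets us take $a_x,b_y$ to be scalars in $[-1,1]$, at the cost of a constant factor. Let $J_3(S)$ be the number of solutions in $S^6$ of
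$$x_1+x_2+x_3=x_4+x_5+x_6,\qquad x_1^2+x_2^2+x_3^2=x_4^2+x_5^2+x_6^2.$$
Mansfield and Mudgal [17, Theorem 1.3] prove that $J_3(S)=O(|S|^{35/9})$ when $|S|\le c_0\sqrt p$, for an absolute constant $c_0>0$. Cut $S$ and $T$ into pieces of at most this size. It then suffices to show that for two such pieces, $\Sigma=\sum_{x,y}a_xb_y(E_j)_{xy}$ is $O(p^{161/162})$.

For $\eta\in\mathbb F_p^2$, let $r(\eta)$ count the ways to write $\eta$ as a sum of three points $(y,y^2)$ with $y\in T$. By Hölder's inequality, there are complex numbers $a'_x$ of modulus $1$ such that
$$|\Sigma|^3\le|S|^2\sum_{x\in S}a'_x\Big(\sum_{y\in T}b_y(E_j)_{xy}\Big)^3\le|S|^2\sum_\eta r(\eta)|\Phi(\eta)|,$$
where $\Phi(\eta)=\sum_{x\in S}a'_xe_p(j(\eta_1x+\eta_2x^2))$. We have
$$\sum_\eta r(\eta)=|T|^3,\qquad\sum_\eta r(\eta)^2=J_3(T),\qquad\sum_\eta|\Phi(\eta)|^6\le p^2J_3(S).$$
Hölder's inequality with exponents $3/2,6,6$ now gives
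$$|\Sigma|^3\le|S|^2|T|^2\big(p^2J_3(S)J_3(T)\big)^{1/6}=O(p^{161/54}),$$
which is the required bound. □

Table 1 collects our bounds. Every graph in it can be verified with $O(1)$ random **EC** queries and constant error [18].

| Graph | Lower bound | Upper bound |
|---|---|---|
| arbitrary (worst case) | $\Omega(n)$ | $O(n)$ |
| $d$-degenerate (worst case, $d\le n/4$) | $\Omega(d\log(n/d))$ | $O(d\log n)$ |
| every $d$-regular graph, $d\le n/2$ | $\Omega(d/(\lambda\log n))$ | $O(d\log n)$ |
| Paley | $\Omega(\sqrt n/\log n)$ | $O(n)$ |
| $H_{d,t}$ | $\Omega(d^{1-2/t}/\log d)$ | $O(d)$ |
| $G_p$ | $\Omega(n^{1/2+1/1200})$ | $O(n)$ |

**Table 1.** The number of **EC** queries needed for deterministic verification.

## 6 Discussion

Theorem 5 is not an exact converse of Proposition 1. The representing vectors have a small wrong mass, and they may vanish on many coordinates. We do not know whether the sign-rank of a graph is bounded by a polynomial in $\mathrm{ver}(G)$ and $\log n$. In the other direction, Proposition 1 needs rectangles, so we do not know whether small sign-rank suffices when the representation requires very high precision.

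The factor $k^3$ in Theorem 5 has three sources: flatness on each of the two sides, and the number of characters. Replacing it by $k^2$ would extend the theorem to $k$ nearly linear in $n$. It also remains open to find an explicit graph that needs $n^{1-o(1)}$ queries, and Paley graphs of prime order are natural candidates.

Finally, our proof finds a graph with the same counts only with probability $n^{-O(k)}$. It would be interesting to know whether such a graph can be found in polynomial time. If it cannot, a short fixed list of queries might still be convincing against an efficient adversary.

## References

1. Alon, N. Covering graphs by the minimum number of equivalence relations. *Combinatorica 6* (1986).
2. Alon, N., Moran, S., and Yehudayoff, A. Sign rank versus VC dimension. In *COLT* (2016).
3. Auza, A., and Lee, T. On the query complexity of connectivity with global queries. arXiv:2109.02115 (2021).
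4. Bansal, N., Dadush, D., Garg, S., and Lovett, S. The Gram–Schmidt walk: a cure for the Banaszczyk blues. In *STOC* (2018).
5. Bourgain, J. More on the sum-product phenomenon in prime fields and its applications. *Int. J. Number Theory 1* (2005).
6. Choi, S.-S., and Kim, J. H. Optimal query complexity bounds for finding graphs. In *STOC* (2008).
7. Chow, C. K. On the characterization of threshold functions. In *Symposium on Switching Circuit Theory and Logical Design* (1961).
8. Fishburn, P. C., Lagarias, J. C., Reeds, J. A., and Shepp, L. A. Sets uniquely determined by projections on axes II: discrete case. *Discrete Math. 91* (1991).
9. Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci. 65* (2002).
10. Grebinski, V., and Kucherov, G. Optimal reconstruction of graphs under the additive model. *Algorithmica 28* (2000).
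11. Halász, G. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar. 8* (1977).
12. Kannan, S., Mathieu, C., and Zhou, H. Near-linear query complexity for graph inference. arXiv:1402.4037 (2014).
13. Kuperberg, G., Lovett, S., and Peled, R. Probabilistic existence of regular combinatorial structures. *Geom. Funct. Anal. 27* (2017).
14. Ledoux, M., and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
15. Lewko, M. An explicit two-source extractor with min-entropy rate near 4/9. arXiv:1804.05451 (2018).
16. Liu, X., and Mukherjee, S. Tight query complexity bounds for learning graph partitions. arXiv:2112.07897 (2021).
17. Mansfield, S., and Mudgal, A. A quadratic Vinogradov mean value theorem in finite fields. arXiv:2310.02950 (2023).
18. Reyzin, L., and Srivastava, N. Learning and verifying graphs using queries with a focus on edge counting. In *ALT* (2007).
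19. Talagrand, M. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc. 108* (1990).
20. Tao, T., and Vu, V. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math. 169* (2009).
21. Weil, A. On some exponential sums. *Proc. Nat. Acad. Sci. USA 34* (1948).
22. Zhang, Z. Settling nondeterministic communication complexity of graph connectivity. arXiv:2610.32346 (2026).
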